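\documentclass{IEEEtran}
\usepackage{amsmath,amssymb,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Ker}{Ker}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Minimal observability through interconnections in distributed
consensus-based observer networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a network of observers that estimate the state of a linear plant
with $n\times n$ state matrix $A$ and exchange the signals $H\hat x_i$.
Ugrinovskii showed that the network can be detectable only if the rank of the
observability matrix of $(H,A)$ is at least the dimension of every locally
undetectable subspace. We determine how far this bound can be improved, for
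jointly detectable plants and graphs with a spanning tree. We give a lower
bound in terms of partitions of the node set, which can be $n$ times larger.
It is attained if $A$ is diagonalizable, if one node detects the plant alone,
or if there are two nodes. In general the least rank is NP-hard to compute.
Already for $A^2=0$, computing it is as hard as testing whether a symbolic
determinant vanishes. For rational data with rational eigenvalues, we give a
randomized polynomial-time approximation scheme and a randomized exact
algorithm whose running time is $2^{O(\sqrt n)}$ times a polynomial. The
order of this exponent is optimal under the randomized exponential time
hypothesis.
\end{abstract}

\section{Introduction}

Consensus-based observers allow a group of sensors to reconstruct a state
that none of them can detect alone. When the designer may transmit any
signals, it is well understood when this is possible: on a strongly connected
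graph, joint detectability is enough. Designs of this kind are given
in~\cite{PM,WM,MS,KSC,HTWS}. Much less is known about how much of the plant
state the transmitted signals have to carry.

A first answer was given by Ugrinovskii~\cite{U13}, for filters that exchange
$H\hat x_i$ with a common matrix $H$. Let $O_H$ be the observability matrix
of $(H,A)$, and let $\mathcal C_i$ be the undetectable subspace at node $i$.
By \cite[Theorem~1(iii)]{U13}, detectability of the network requires
\begin{equation}\label{old}
\rank O_H\ge\max_i\dim\mathcal C_i .
\end{equation}
The left-hand side is the order of the part of the plant that is observable
through interconnections. It counts the state coordinates that can be
reconstructed from the signal $Hx(t)$, to which all messages converge. The
sequel~\cite{U14} extends other conditions of~\cite{U13} to nonidentical
matrices $H_i$. We know of no improvement of~(\ref{old}).

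Our objective is to find the best constant in~(\ref{old}). This is the least
value $\rho$ of $\rank O_H$ that makes the network detectable, for a jointly
detectable plant and a graph with a spanning tree. Our first result is a
lower bound on $\rho$ that combines the Jordan structure of $A$ with
partitions of the node set. It is never weaker than~(\ref{old}), and it can
equal the plant order $n$ when (\ref{old}) gives $1$. It is exact for
diagonalizable plants, for networks in which some node detects the plant
alone, and for two nodes.

Our second result limits all further improvements. Computing $\rho$ is
NP-hard, even when the plant consists of integrator chains. Hence no bound
computable in polynomial time is always exact, unless
$\mathrm P=\mathrm{NP}$. For plants made of single and double integrators,
computing $\rho$ is equivalent to Edmonds' problem~\cite{Edmonds} of deciding
whether a symbolic determinant vanishes. Unlike the hardness of sparse
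actuator or sensor placement~\cite{Olshevsky}, these results involve no
constraint on the entries of $H$. For rational data with rational
eigenvalues, we complement them with randomized exact and approximate
algorithms.

The closest earlier work outside control theory concerns communication for
omniscience~\cite{CN}, in which users broadcast functions of a static source
until all of them know it. The least total communication is given by a
partition formula~\cite{CZ,MPEGR,Ding}. Our problem with $A=0$ turns out to
be the linear version of that problem, and Lemma~\ref{L.omni} below is that
formula over the real and complex fields. A related static problem asks for
the least leakage to a wiretapper with side information~\cite{VCKZ}. The new
feature here comes from the dynamics. Jordan blocks of different sizes define
a chain of subspaces in each eigenspace, and one map must have small rank on
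all of them at once.

Section~\ref{S.form} states the problem, and Section~\ref{S.main} contains
the results and their proofs. Examples follow in Section~\ref{S.ex} and
conclusions in Section~\ref{S.concl}.

\paragraph*{Notation}
A prime denotes transposition, $\otimes$ is the Kronecker product, and
$d_1,d_2,\ldots$ are the standard basis vectors. Products and powers of
subspaces are Cartesian. We write $O_H=[H'~(HA)'~\ldots~(HA^{n-1})']'$ and
$\mathcal O_H=\Ker O_H$. The set of distinct eigenvalues of $A$ with
nonnegative real part is $\Lambda$, and is assumed nonempty. The
corresponding spectral subspace is called unstable. In statements about a
given $\lambda\in\Lambda$, the field $\mathbf F$ is $\mathbf R$ if $\lambda$
is real. Otherwise $\mathbf F=\mathbf C$, and real subspaces are
complexified.

\section{The problem formulation}\label{S.form}

\subsection{The graph and the observer network}

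Let $\mathbf G$ be a directed graph on $\mathbf V=\{1,\ldots,N\}$, $N\ge2$.
Let $\mathbf V_i$ be the set of nodes that transmit to node $i$, and let
$\mathcal L$ be the Laplacian,
$(\mathcal Lv)_i=\sum_{j\in\mathbf V_i}(v_i-v_j)$. Constant vectors lie in
$\Ker\mathcal L$. If $\mathbf G$ has a directed spanning tree, there are no
others~\cite{RB}.

The plant is $\dot x=Ax$, $x\in\mathbf R^n$, and node $i$ measures
$y_i=C_ix$. As in~\cite{U13}, the node runs the filter
\begin{equation}\label{filter}
\dot{\hat x}_i=A\hat x_i+L_i(y_i-C_i\hat x_i)
 +K_iH\sum_{j\in\mathbf V_i}(\hat x_j-\hat x_i).
\end{equation}
The errors $e_i=x-\hat x_i$ satisfy
\begin{equation}\label{error}
\dot e_i=(A-L_iC_i)e_i+K_iH\sum_{j\in\mathbf V_i}(e_j-e_i).
\end{equation}
Put $\bar A=I_N\otimes A$, $\bar C=\diag[C_1,\ldots,C_N]$ and
$\bar H=\mathcal L\otimes H$. The network is called \emph{detectable} if the
pair $([\bar C',\bar H']',\bar A)$ is detectable. This is necessary for the
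existence of gains that make (\ref{error}) asymptotically stable.

The undetectable subspace $\mathcal C_i$ is the intersection of
$\Ker O_{C_i}$ with the unstable subspace. Throughout, the plant is assumed
jointly detectable:
\begin{equation}\label{joint}
\mathcal C_1\cap\cdots\cap\mathcal C_N=\{0\}.
\end{equation}

\subsection{Motivating example: mapping three landmarks}\label{S.motiv}

Three robots estimate the positions $a,b,c\in\mathbf R^2$ of three static
landmarks, so $A=0$. Robot 1 measures $b,c$, robot 2 measures $a,c$, and
robot 3 measures $a,b$. Each $\mathcal C_i$ is a plane, and (\ref{old}) asks
for $\rank H\ge2$.

Any nonzero triple $e_i\in\mathcal C_i$ with $He_1=He_2=He_3$ is an
equilibrium of~(\ref{error}), whatever the gains. If $\rank H=2$, such a
triple exists: either $H$ is singular on some $\mathcal C_i$, or it maps all
three planes onto $\im H$. On the other hand, for
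\[
Hx=(b_1+c_2,\; c_1+a_2,\; a_1+b_2)'
\]
no such triple exists. Indeed, the $i$th row vanishes on $\mathcal C_i$, so
the common value of $He_i$ is zero, and $H$ is injective on each
$\mathcal C_i$. The least rank is therefore $3$.

\subsection{The minimal observability problem}

The example suggests a definition. A subspace $\mathcal Z$ is
\emph{admissible} for subspaces $\mathcal E_1,\ldots,\mathcal E_N$ if the
conditions
\begin{equation}\label{adm}
x_i\in\mathcal E_i,\qquad x_i-x_j\in\mathcal Z\qquad(i,j\in\mathbf V)
\end{equation}
imply $x_1=\cdots=x_N=0$. A linear map is admissible if its kernel is.
Setting all but one of the $x_i$ to zero shows that an admissible
$\mathcal Z$ meets each $\mathcal E_i$ only in $0$. The next lemma is a
consequence of \cite[Lemmas 1 and 3]{U13}.

\begin{lemma}\label{L.det}
If the network is detectable, then $\mathcal O_H$ is admissible for
$\mathcal C_1,\ldots,\mathcal C_N$. The converse holds if $\mathbf G$ has a
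spanning tree.
\end{lemma}

\emph{Proof: }
Since $\bar H\bar A^k=\mathcal L\otimes HA^k$, the undetectable subspace of
the network consists of the vectors $x\in\prod_i\mathcal C_i$ with
$(\mathcal L\otimes O_H)x=0$. This equation holds if
$O_Hx_1=\cdots=O_Hx_N$. When there is a spanning tree, it holds only then.
\hfill$\Box$

Define
\begin{equation}\label{rho}
\rho=\min_{\mathcal Z}\,(n-\dim\mathcal Z),
\end{equation}
where $\mathcal Z\subseteq\mathbf R^n$ ranges over the $A$-invariant
subspaces admissible for $\mathcal C_1,\ldots,\mathcal C_N$. By
(\ref{joint}), the zero subspace is one of them. An invariant $\mathcal Z$
equals $\mathcal O_H$ for any $H$ with kernel $\mathcal Z$. Thus, on every
graph with a spanning tree, $\rho$ is the least value of $\rank O_H$ over all
$H$ that make the network detectable. The problem is to determine $\rho$.

\begin{remark}\label{R.thm2}
Theorem~2 of~\cite{U13} (in the arXiv version) asserts that, given a spanning
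tree, (\ref{joint}) and $\mathcal O_H\cap\mathcal C_i=\{0\}$ for all $i$
imply detectability. This is incorrect. In Section~\ref{S.motiv}, the map
$Hx=a+b+c$ meets both conditions but has rank $2$. That theorem is not used
below.
\end{remark}

\section{The Main Results}\label{S.main}

\subsection{A lower bound from partitions of the network}

For $\lambda\in\Lambda$, $l\ge1$ and $i\in\mathbf V$, let
\begin{align*}
\mathcal N_l&=\Ker(A-\lambda I)\cap\im(A-\lambda I)^{l-1},\\
\mathcal E_i&=\Ker(A-\lambda I)\cap\Ker C_i .
\end{align*}
The dependence on $\lambda$ is usually omitted. We have
$\mathcal N_1\supseteq\mathcal N_2\supseteq\cdots$, and $\dim\mathcal N_l$ is
the number of Jordan blocks for $\lambda$ of size at least $l$. For nonempty
$S\subseteq\mathbf V$, put $\mathcal E_S=\bigcap_{i\in S}\mathcal E_i$. By
(\ref{joint}), $\mathcal E_{\mathbf V}=\{0\}$. For subspaces of
$\mathcal N_1$ and maps defined on $\mathcal N_1$, admissibility always
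refers to $\mathcal E_1,\ldots,\mathcal E_N$.

\begin{lemma}\label{L.jordan}
\begin{enumerate}[(i)]
\item An $A$-invariant subspace $\mathcal Z$ is admissible for
$\mathcal C_1,\ldots,\mathcal C_N$ if and only if
$\mathcal Z\cap\mathcal N_1$ is admissible for every $\lambda\in\Lambda$.
\item Every $A$-invariant subspace $\mathcal Z$ satisfies
\begin{equation}\label{dimZ}
\dim(\mathcal Z\cap\mathcal X_\lambda)\le
\sum_{l\ge1}\dim(\mathcal Z\cap\mathcal N_l),
\end{equation}
where $\mathcal X_\lambda$ is the generalized eigenspace. Equality holds for
$\mathcal Z=\mathbf R^n$.
\item We have $\rho=\sum_{\lambda\in\Lambda}\rho_\lambda$, where
\begin{equation}\label{rholambda}
\rho_\lambda=\min_G\sum_{l\ge1}\dim G\mathcal N_l
\end{equation}
and $G$ ranges over the admissible linear maps on $\mathcal N_1$.
\end{enumerate}
\end{lemma}

\emph{Proof: }
(i) The tuples in $\prod_i\mathcal C_i$ with all differences in $\mathcal Z$
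form an $\bar A$-invariant subspace. This subspace is nonzero if and only if
it contains an eigenvector of $\bar A$ for some $\lambda\in\Lambda$. Such an
eigenvector is precisely a nonzero tuple in $\prod_i\mathcal E_i$ with all
differences in $\mathcal Z\cap\mathcal N_1$.

(ii) Let $T=A-\lambda I$ and $\mathcal Y=\mathcal Z\cap\mathcal X_\lambda$.
Then
\[
\dim T^{l-1}\mathcal Y-\dim T^l\mathcal Y=\dim(\Ker T\cap T^{l-1}\mathcal Y).
\]
The last subspace lies in $\mathcal Z\cap\mathcal N_l$, and it equals
$\mathcal N_l$ if $\mathcal Y=\mathcal X_\lambda$. Summing over $l$ proves
the claim.

(iii) Let $\mathcal Z$ attain the minimum in~(\ref{rho}). For each $\lambda$,
take a map $G$ on $\mathcal N_1$ with kernel $\mathcal Z\cap\mathcal N_1$. It
is admissible by (i). By (ii), the codimension of
$\mathcal Z\cap\mathcal X_\lambda$ in $\mathcal X_\lambda$ is at least
\[
\sum_l\bigl(\dim\mathcal N_l-\dim(\mathcal Z\cap\mathcal N_l)\bigr)
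=\sum_l\dim G\mathcal N_l .
\]
Hence $\rho\ge\sum_\lambda\rho_\lambda$.

Conversely, let $G$ be admissible. Choose a basis of $\Ker G$ that contains a
basis of each $\Ker G\cap\mathcal N_l$. For a basis vector
$z\in\mathcal N_l\setminus\mathcal N_{l+1}$, choose $v$ with $T^{l-1}v=z$ and
form the chain $v,Tv,\ldots,T^{l-1}v$. Jordan chains that end in independent
eigenvectors are jointly independent. The chains therefore span an invariant
subspace $\mathcal Z_\lambda\subseteq\mathcal X_\lambda$ with
$\mathcal Z_\lambda\cap\mathcal N_1=\Ker G$, whose codimension in
$\mathcal X_\lambda$ is $\sum_l\dim G\mathcal N_l$.

Do this for every $\lambda\in\Lambda$, with conjugate choices at conjugate
eigenvalues. The sum of the $\mathcal Z_\lambda$ and the stable subspace of
$A$ defines a real invariant subspace. It is admissible by (i), and its
codimension is $\sum_\lambda\sum_l\dim G\mathcal N_l$. Taking optimal maps
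$G$ gives $\rho\le\sum_\lambda\rho_\lambda$.
\hfill$\Box$

For a partition $P=\{S_1,\ldots,S_s\}$ of $\mathbf V$ into $s\ge2$ nonempty
sets, let
\[
\mathcal W_l(P)=\Bigl\{w\in\prod_{a=1}^s\mathcal E_{S_a}:\
w_a-w_1\in\mathcal N_l\ \text{for all }a\Bigr\}.
\]
Define
\begin{equation}\label{beta}
\beta_l(\lambda)=\max_P\left\lceil\frac{\dim\mathcal W_l(P)}{|P|-1}\right\rceil,
\qquad
\beta=\sum_{\lambda\in\Lambda}\sum_{l\ge1}\beta_l(\lambda).
\end{equation}
The sum is finite, because $\mathcal N_l=\{0\}$ implies
$\mathcal W_l(P)=\{0\}$. At the first level the condition on differences is
void, so
\begin{equation}\label{beta1}
\beta_1(\lambda)=\max_P\left\lceil\frac{\sum_{S\in P}\dim\mathcal E_S}{|P|-1}
\right\rceil .
\end{equation}

Our first main result strengthens~(\ref{old}).

\begin{theorem}\label{T.lower}
On any graph, if the network is detectable, then
\[
\rank O_H\ge\rho\ge\beta\ge\max_i\dim\mathcal C_i .
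\]
\end{theorem}

\emph{Proof: }
The first inequality follows from Lemma~\ref{L.det}. For the second, let $G$
be an admissible map on $\mathcal N_1$, and consider the linear map
\[
\mathcal W_l(P)\to(G\mathcal N_l)^{s-1},\qquad
w\mapsto\bigl(G(w_a-w_1)\bigr)_{a=2}^s .
\]
If $w$ is in its kernel, the vectors $x_i=w_a$, $i\in S_a$, satisfy
(\ref{adm}) with $\mathcal Z=\Ker G$, so $w=0$. The map is thus injective,
and
\begin{equation}\label{level}
\dim G\mathcal N_l\ge\beta_l(\lambda).
\end{equation}
Lemma~\ref{L.jordan}(iii) now gives $\rho\ge\beta$.

Finally, take $P=\{\{i\},\mathbf V\setminus\{i\}\}$. Then $\mathcal W_l(P)$
contains $(\mathcal E_i\cap\mathcal N_l)\times\{0\}$, so
\begin{equation}\label{single}
\beta_l(\lambda)\ge\dim(\mathcal E_i\cap\mathcal N_l).
\end{equation}
Sum over $l$ and $\lambda$, and apply (\ref{dimZ}) with
$\mathcal Z=\mathcal C_i$. This yields $\beta\ge\dim\mathcal C_i$.
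\hfill$\Box$

\subsection{Plants for which the bound is attained}

\begin{theorem}\label{T.exact}
Suppose that for each $\lambda\in\Lambda$ at least one of the following
holds:
\begin{enumerate}[(i)]
\item all Jordan blocks for $\lambda$ have the same size;
\item $\mathcal E_j=\{0\}$ for some node $j$;
\item $N=2$.
\end{enumerate}
Then $\rho=\beta$.
\end{theorem}

The proof uses a genericity principle. Suppose a linear space of maps
contains, for each of finitely many subspaces, a map injective on that
subspace. Then it contains a map injective on all of them. Indeed, each
requirement holds wherever a certain minor is nonzero, and a product of
nonzero polynomials cannot vanish everywhere.

We also need the following lemma. Its statement and method come from the
theory of communication for omniscience~\cite{CZ,MPEGR,Ding}. We include a
proof because the linear schemes there are over finite fields.

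\begin{lemma}\label{L.omni}
An admissible map $G:\mathcal N_1\to\mathbf F^p$ exists if and only if
$p\ge\beta_1(\lambda)$.
\end{lemma}

\emph{Proof: }
Necessity is~(\ref{level}). Let $p\ge\beta_1(\lambda)$, and put
$f(S)=p-\dim\mathcal E_S$. If $S\cap R\ne\emptyset$, then
$\mathcal E_S+\mathcal E_R\subseteq\mathcal E_{S\cap R}$ and
$\mathcal E_S\cap\mathcal E_R=\mathcal E_{S\cup R}$. Hence
\begin{equation}\label{submod}
f(S)+f(R)\ge f(S\cap R)+f(S\cup R).
\end{equation}
Write $r(S)=\sum_{i\in S}r_i$. Among the integer vectors $r$, of any signs,
with $r(S)\le f(S)$ for all nonempty $S$, choose one that maximizes
$r(\mathbf V)$. Note that $r(\mathbf V)\le f(\mathbf V)=p$.

Call $S$ tight if $r(S)=f(S)$. Every $i$ lies in a tight set, for otherwise
$r_i$ could be increased. By (\ref{submod}), the union of two intersecting
tight sets is tight. So the maximal tight sets $S_1,\ldots,S_s$ partition
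$\mathbf V$, and
\[
r(\mathbf V)=sp-\sum_{a=1}^s\dim\mathcal E_{S_a}\ge p .
\]
The inequality is trivial for $s=1$ and follows from (\ref{beta1}) for
$s\ge2$. Thus $r(\mathbf V)=p$, and
\begin{equation}\label{SW}
r(\mathbf V\setminus S)\ge\dim\mathcal E_S\qquad(S\ne\emptyset).
\end{equation}
Taking $S=\mathbf V\setminus\{i\}$ shows that $r_i\ge0$.

Split the $p$ rows into groups of sizes $r_1,\ldots,r_N$. Let $\mathcal G$ be
the space of maps whose rows in group $i$ vanish on $\mathcal E_i$, for every
$i$. We claim that, for each $j$, some map in $\mathcal G$ is injective on
$\mathcal E_j$.

We use Rado's theorem in its defect form~\cite{Rado,Perfect}. Given subspaces
$\mathcal Y_1,\ldots,\mathcal Y_p$, there are vectors $v_k\in\mathcal Y_k$
whose span has dimension at least $t$ if and only if
\[
\dim\sum_{k\in J}\mathcal Y_k+p-|J|\ge t
\quad\text{for all }J\subseteq\{1,\ldots,p\}.
\]
For row $k$ in group $i$, let $\mathcal Y_k$ consist of the restrictions to
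$\mathcal E_j$ of the functionals that vanish on $\mathcal E_i$. This is the
annihilator of $\mathcal E_i\cap\mathcal E_j$ in the dual of $\mathcal E_j$.
Given $J$, let $S$ consist of $j$ and the groups that meet $J$. Then
$\sum_{k\in J}\mathcal Y_k$ has dimension
$\dim\mathcal E_j-\dim\mathcal E_S$. Also
$p-|J|\ge r(\mathbf V\setminus S)\ge\dim\mathcal E_S$ by (\ref{SW}). Rado's
condition holds with $t=\dim\mathcal E_j$, which proves the claim.

By genericity, some $G\in\mathcal G$ is injective on every $\mathcal E_j$.
Suppose $x_i\in\mathcal E_i$ and $Gx_1=\cdots=Gx_N=v$. The entries of $v$ in
group $i$ vanish because $v=Gx_i$. Hence $v=0$, and all $x_i$ are zero.
\hfill$\Box$

A \emph{profile} is a nonincreasing sequence $h=(h_1,h_2,\ldots)$ of
nonnegative integers with finite sum $|h|$. Let $\mathcal G_h$ be the linear
space of maps $G:\mathcal N_1\to\mathbf F^{h_1}$ such that
$G\mathcal N_l\subseteq\spn\{d_1,\ldots,d_{h_l}\}$ for all $l$.

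\emph{Proof of Theorem~\ref{T.exact}: }
Fix $\lambda$. By Lemma~\ref{L.jordan}(iii) and (\ref{level}), it suffices to
find an admissible $G$ with $\dim G\mathcal N_l\le\beta_l(\lambda)$ for all
$l$.

In case (i), each $\mathcal N_l$ is either $\mathcal N_1$ or $\{0\}$, so
Lemma~\ref{L.omni} supplies $G$.

For the other cases, consider a subspace $\mathcal E\subseteq\mathcal N_1$
and a profile with $h_l\ge\dim(\mathcal E\cap\mathcal N_l)$ for all $l$. We
show that some map in $\mathcal G_h$ is injective on $\mathcal E$. For
decreasing $l$, extend a basis of $\mathcal N_{l+1}$ to one of
$\mathcal N_l$, using first as many vectors of $\mathcal E$ as possible. The
vectors chosen from $\mathcal E$ form a basis of $\mathcal E$, and
$\dim(\mathcal E\cap\mathcal N_l)$ of them lie in $\mathcal N_l$. Map them to
$d_1,d_2,\ldots$ in the order chosen, and map the other basis vectors to
zero. This is the required map.

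In case (ii), a map is admissible if it is injective on each $\mathcal E_i$,
because (\ref{adm}) forces $x_j=0$. By genericity, $\mathcal G_h$ contains
such a map for $h_l=\max_i\dim(\mathcal E_i\cap\mathcal N_l)$. By
(\ref{single}), $h_l\le\beta_l(\lambda)$.

In case (iii), $\mathcal E_1\cap\mathcal E_2=\{0\}$, so a map is admissible
if it is injective on $\mathcal E=\mathcal E_1+\mathcal E_2$. For the only
partition $P$, the map $w\mapsto w_2-w_1$ identifies $\mathcal W_l(P)$ with
$\mathcal E\cap\mathcal N_l$. We may therefore take $h_l=\beta_l(\lambda)$.
\hfill$\Box$

\begin{corollary}\label{C.formula}
Suppose $\mathbf G$ has a spanning tree. If $A$ is diagonalizable, the least
value of $\rank O_H$ for a detectable network is
\[
\sum_{\lambda\in\Lambda}\max_P
\left\lceil\frac{\sum_{S\in P}\dim\mathcal E_S(\lambda)}{|P|-1}\right\rceil .
\]
If $A$ is arbitrary and some pair $(C_j,A)$ is detectable, the least value is
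$\sum_{\lambda}\sum_l\max_i\dim(\mathcal E_i\cap\mathcal N_l)$.
\end{corollary}

These are the values obtained in cases (i) and (ii) of the last proof. The
maximum in (\ref{beta1}) can be found with polynomially many evaluations of
$\dim\mathcal E_S$, by submodular minimization~\cite{Ding}. The same number
also governs the length of the messages.

\begin{corollary}\label{C.rows}
Suppose $\mathbf G$ has a spanning tree. For any $A$, the least number of
rows of a matrix $H$ that makes the network detectable is
$\max_{\lambda\in\Lambda}\beta_1(\lambda)$.
\end{corollary}

\emph{Proof: }
We have $\mathcal O_H\cap\mathcal N_1=\Ker H\cap\mathcal N_1$. By
Lemmas~\ref{L.det} and~\ref{L.jordan}(i), the network is detectable if and
only if the restriction of $H$ to $\mathcal N_1$ is admissible for every
$\lambda$. A map $G$ is admissible if and only if
\begin{equation}\label{Psi}
\Psi(G):\ \prod_i\mathcal E_i\ni x\mapsto\bigl(G(x_i-x_1)\bigr)_{i=2}^N
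\end{equation}
is injective, and $\Psi(G)$ is linear in $G$. By Lemma~\ref{L.omni}, fewer
rows than stated cannot suffice. With the stated number, each $\lambda$ gives
a maximal minor of $\Psi$ that is a nonzero complex polynomial in the entries
of $H$. The product of these minors is nonzero at some real $H$.
\hfill$\Box$

\subsection{Plants with Jordan blocks of different sizes}

We now show that Corollary~\ref{C.formula} has no efficiently computable
extension to all plants, unless $\mathrm P=\mathrm{NP}$. Recall that the
independence number of an undirected graph is the largest size of a set of
pairwise nonadjacent vertices. \emph{Edmonds' problem} asks whether
$\det M(z)$ is the zero polynomial, given a square matrix $M(z)$ of rational
linear forms in $z\in\mathbf R^u$.

\begin{theorem}\label{T.hard}
There are polynomial-time constructions of rational matrices
$A,C_1,\ldots,C_N$ that satisfy (\ref{joint}) and have the following
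properties.
\begin{enumerate}[(i)]
\item Given a simple undirected graph with $q\ge1$ vertices, $g$ edges and
independence number $\alpha$, the matrix $A$ is nilpotent, $n=O(q(q+g))$,
$N=q+2g+2$, and
\[
\rho=n-\frac{q(q+1)}2-\alpha .
\]
\item Given an $m\times m$ instance $M(z)$ of Edmonds' problem, $A^2=0$ and
$N=m+2$. If $\det M\not\equiv0$, then $\rho=n-2$. Otherwise $\rho\ge n-1$.
\end{enumerate}
\end{theorem}

Both constructions rest on the next lemma, which turns an arbitrary linear
relation into a set of measurements. Let
\[
\mathbf R^u=\mathcal U_0\supseteq\mathcal U_1\supseteq\cdots\supseteq
\mathcal U_q\supseteq\mathcal U_{q+1}=\{0\}
\]
be subspaces spanned by standard basis vectors. Let
$\mathcal D\subseteq\mathbf R^u$ and $\mathcal K\subseteq(\mathbf R^u)^m$ be
subspaces with given rational bases. Call a subspace
$\mathcal Y\subseteq\mathbf R^u$ \emph{free} if
\[
\mathcal Y\cap\mathcal D=\{0\}\quad\text{and}\quad
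\mathcal Y^m\cap\mathcal K=\{0\}.
\]

\begin{lemma}\label{L.encode}
From these data one can construct, in polynomial time, rational matrices
$A,C_1,\ldots,C_{m+2}$ that satisfy (\ref{joint}), with $A^{q+1}=0$ and
$n=\dim\mathcal K+\sum_{l=0}^q\dim\mathcal U_l$, such that:
\begin{enumerate}[(i)]
\item every free $\mathcal Y$ satisfies
\[
n-\rho\ge\dim\mathcal Y+\sum_{l=1}^q\dim(\mathcal Y\cap\mathcal U_l);
\]
\item some free $\mathcal Y$ satisfies
\[
n-\rho\le u-\dim\mathcal D+\sum_{l=1}^q\dim(\mathcal Y\cap\mathcal U_l).
\]
\end{enumerate}
\end{lemma}

\emph{Proof: }
Let $A$ be a nilpotent matrix in Jordan form with the following blocks. It
has one block of size $1$ for each basis vector of $\mathcal K$, and one
block of size $l+1$ for each standard basis vector in
$\mathcal U_l\setminus\mathcal U_{l+1}$. Identify the eigenvector of each
block with the corresponding basis vector. Then
\[
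\mathcal N_1=\mathbf R^u\times\mathcal K,\qquad
\mathcal N_{l+1}=\mathcal U_l\times\{0\}\quad(1\le l\le q+1).
\]
We identify $\mathbf R^u\times\{0\}$ with $\mathbf R^u$, and write elements
of $\mathcal K$ as $k=(k_1,\ldots,k_m)$. Let $C_i$ be a rational matrix with
kernel $\mathcal E_i$, where
\begin{gather*}
\mathcal E_i=\{(k_i,k):k\in\mathcal K\}\quad(1\le i\le m),\\
\mathcal E_{m+1}=\{0\}\times\mathcal K,\qquad
\mathcal E_{m+2}=\mathcal D\times\mathcal K .
\end{gather*}
Since $A\mathcal E_i=\{0\}$, we have $\mathcal C_i=\mathcal E_i$. A vector
common to all these subspaces has the form $(0,k)$ with every $k_i=0$, so
(\ref{joint}) holds. By Lemma~\ref{L.jordan},
\begin{equation}\label{max}
n-\rho=\max_{\mathcal Z}\Bigl(\dim\mathcal Z+
\sum_{l=1}^q\dim(\mathcal Z\cap\mathcal U_l)\Bigr),
\end{equation}
where $\mathcal Z$ ranges over the admissible subspaces of $\mathcal N_1$.

(i) It suffices to show that a free $\mathcal Y$ is admissible. Let the
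vectors $x_i\in\mathcal E_i$ have all differences in $\mathcal Y$. Then they
share the same second component $k$, and $x_i-x_{m+1}=(k_i,0)$ for $i\le m$.
Hence $k\in\mathcal Y^m\cap\mathcal K$, so $k=0$ and $x_1=\cdots=x_{m+1}=0$.
It follows that $x_{m+2}\in\mathcal Y\cap\mathcal D=\{0\}$.

(ii) Let $\mathcal Z$ attain the maximum in (\ref{max}), and put
$\mathcal Y=\mathcal Z\cap\mathbf R^u$. From
$\mathcal Z\cap\mathcal E_{m+2}=\{0\}$ we obtain both
$\dim\mathcal Z\le u-\dim\mathcal D$ and $\mathcal Y\cap\mathcal D=\{0\}$.
Given $k\in\mathcal Y^m\cap\mathcal K$, put $x_i=(k_i,k)$ for $i\le m$ and
$x_{m+1}=x_{m+2}=(0,k)$. These vectors satisfy (\ref{adm}), so $k=0$. Thus
$\mathcal Y$ is free. The inequality follows from (\ref{max}), since
$\mathcal Z\cap\mathcal U_l=\mathcal Y\cap\mathcal U_l$.
\hfill$\Box$

\emph{Proof of Theorem~\ref{T.hard}: }
(i) Number the vertices $1,\ldots,q$. Put $u=2q+1$ and
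\[
\mathcal U_l=\spn\{d_1,\ldots,d_{2(q-l+1)}\},\qquad 1\le l\le q .
\]
We use Vandermonde matrices, with $(i,j)$ entry $j^{i-1}$. In such a matrix
with $b$ rows, any $b$ or fewer columns are independent. Let $\mathcal D$ be
the kernel of the $q\times u$ Vandermonde matrix, so that
$u-\dim\mathcal D=q$.

Let $c$ range over the one-element sets $\{l\}$, $1\le l\le q$, and the edges
of the graph. Put
\[
b_c=1+\sum_{l\in c}(q-l).
\]
Let $\mathcal K_c\subseteq\prod_{l\in c}\mathcal U_l$ be the kernel of the
Vandermonde matrix with $b_c$ rows, acting on the standard coordinates of
this product. Finally, let
$\mathcal K=\prod_c\mathcal K_c\subseteq(\mathbf R^u)^m$, where $m=q+2g$.
Lemma~\ref{L.encode} gives a plant with $N=q+2g+2$ and
$n\le(m+q+1)u=O(q(q+g))$.

For a subspace $\mathcal Y$, write $t_l=\dim(\mathcal Y\cap\mathcal U_l)$.
The condition $\mathcal Y^m\cap\mathcal K=\{0\}$ means that
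\begin{equation}\label{gadget}
\mathcal K_c\cap\prod_{l\in c}(\mathcal Y\cap\mathcal U_l)=\{0\}
\quad\text{for all }c .
\end{equation}
Counting dimensions shows that (\ref{gadget}) implies
\begin{equation}\label{pack}
\sum_{l\in c}t_l\le b_c\quad\text{for all }c .
\end{equation}
If $\mathcal Y$ is spanned by standard basis vectors, then (\ref{pack}) also
implies (\ref{gadget}), by the independence of Vandermonde columns.

Let $\mathcal Y$ be the free subspace in Lemma~\ref{L.encode}(ii). The
one-element sets in (\ref{pack}) give $t_l\le q-l+1$. The edges in
(\ref{pack}) show that the vertices with $t_l=q-l+1$ are pairwise
nonadjacent. Therefore
\[
n-\rho\le q+\sum_{l=1}^q(q-l)+\alpha=\frac{q(q+1)}2+\alpha .
\]

Conversely, let $\xi\in\{0,1\}^q$ be the indicator of a largest independent
set. Put $t_0=q$, $t_{q+1}=0$, and $t_l=q-l+\xi_l$ for $1\le l\le q$. Then
$t_0-t_1\in\{0,1\}$, and $t_l-t_{l+1}\in\{0,1,2\}$ for $1\le l\le q$. We can
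thus select $t_l-t_{l+1}$ standard basis vectors from
$\mathcal U_l\setminus\mathcal U_{l+1}$ for each $l=0,\ldots,q$. Their span
$\mathcal Y$ has $\dim(\mathcal Y\cap\mathcal U_l)=t_l$. It satisfies
(\ref{pack}), and hence (\ref{gadget}). Being spanned by $q$ standard basis
vectors, it meets $\mathcal D$ only in $0$. So $\mathcal Y$ is free, and
Lemma~\ref{L.encode}(i) gives
\[
n-\rho\ge\sum_{l=0}^qt_l=\frac{q(q+1)}2+\alpha .
\]

(ii) Write the columns of $M(z)$ as $M_1z,\ldots,M_mz$. Apply
Lemma~\ref{L.encode} with $q=1$, $\mathcal U_1=\mathbf R^u$,
\[
\mathcal D=\{z:z_1=0\},\qquad
\mathcal K=\Bigl\{k:\sum_{i=1}^mM_ik_i=0\Bigr\}.
\]
A free subspace has dimension at most one. The tuple $(a_1z,\ldots,a_mz)$
lies in $\mathcal K$ if and only if $M(z)a=0$. Hence the line through $z$ is
free if and only if $z_1\det M(z)\ne0$.

If $\det M\not\equiv0$, a free line exists, and the two parts of
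Lemma~\ref{L.encode} give $n-\rho=2$. Otherwise only $\{0\}$ is free, and
part (ii) gives $n-\rho\le1$.
\hfill$\Box$

Computing the independence number is NP-hard. Under the exponential time
hypothesis (ETH), it cannot be done in time $2^{o(q+g)}$~\cite{IPZ}. The
randomized ETH gives the same conclusion for bounded-error randomized
algorithms. Since $\sqrt n=O(q+g)$ in Theorem~\ref{T.hard}(i), we obtain the
following, where $\sigma$ denotes the bit length of the data.

\begin{corollary}\label{C.hard}
Computing $\rho$ is NP-hard, even for nilpotent $A$. Under ETH, no
deterministic algorithm computes it in time $2^{o(\sqrt n)}\sigma^{O(1)}$.
Under the randomized ETH, no bounded-error randomized algorithm does.
\end{corollary}

These statements hold for any prescribed family of communication graphs with
spanning trees, such as directed rings, because $\rho$ does not depend on the
graph. The next theorem gives the matching upper bounds.

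\begin{theorem}\label{T.alg}
Suppose the entries of $A,C_1,\ldots,C_N$ and the eigenvalues of $A$ are
rational, and $\mathbf G$ has a spanning tree.
\begin{enumerate}[(i)]
\item A randomized algorithm running in time $2^{O(\sqrt n)}\sigma^{O(1)}$
returns an $H$ that makes the network detectable. With probability at least
$2/3$, $\rank O_H=\rho$.
\item For each rational $\varepsilon\in(0,1]$, the same holds with running
time $(2n)^{O(1/\varepsilon)}\sigma^{O(1)}$ and the conclusion
$\rank O_H\le(1+\varepsilon)\rho$.
\item Fix $\nu\ge2$. For plants whose Jordan blocks have size at most $\nu$,
computing $\rho$ is equivalent to Edmonds' problem under deterministic
polynomial-time Turing reductions.
\end{enumerate}
\end{theorem}

\emph{Proof: }
Fix $\lambda$, and call a profile $h$ feasible if $\mathcal G_h$ contains an
admissible map. Increasing the terms of a profile preserves feasibility.
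After a choice of coordinates in its image, any map $G$ lies in
$\mathcal G_h$ for $h_l=\dim G\mathcal N_l$. Hence
\[
\rho_\lambda=\min\{|h|:h\text{ is feasible}\}\le n .
\]

To test a profile, compute a rational basis of $\mathcal G_h$. Form a
combination $G$ of the basis with independent uniform coefficients from
$\{1,\ldots,3n^2N\}$, and check whether $\Psi(G)$ in (\ref{Psi}) is
injective. A map that passes is admissible. If $h$ is feasible, a maximal
minor of $\Psi$ is a nonzero polynomial of degree at most $nN$ in the
coefficients. By the Schwartz--Zippel lemma~\cite{Schwartz}, the test then
fails with probability at most $1/(3n)$.

Both algorithms test a list of profiles for each $\lambda$ and keep a
successful map with least $|h|$. If no test succeeds, they keep the identity
map. The construction in Lemma~\ref{L.jordan}(iii) then gives $\mathcal Z$,
and we take $H$ with kernel $\mathcal Z$. Only the best feasible profile on
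each list needs to pass, so the total failure probability is at most $1/3$.
It remains to specify the lists.

(i) Use all profiles with $|h|\le n$. They are the integer partitions of the
numbers up to $n$, of which there are $2^{O(\sqrt n)}$.

(ii) We use geometric rounding, a standard device in approximation schemes.
Put $\delta=\varepsilon/3$. Let $\Delta$ be the set of integers
$\lfloor(1+\delta)^k\rfloor$, $k\ge0$, that do not exceed $2n$. Then
$|\Delta|=O(\varepsilon^{-1}\log 2n)$, and every integer $a\in[1,n]$ can be
rounded up to an element of $\Delta$ that is at most $(1+\delta)a$.

View an optimal profile as a Young diagram with rows of lengths $h_l$. Round
up all nonzero row lengths to the nearest elements of $\Delta$, and then do
the same to the column lengths. The new diagram contains the old one, so it
is feasible. Its area is at most
$(1+\delta)^2\rho_\lambda\le(1+\varepsilon)\rho_\lambda$.

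A row of length $a$ occurs exactly when column $a$ is longer than column
$a+1$. The second rounding creates no new strict inequality of this kind, so
the row lengths remain in $\Delta$. A Young diagram is determined by its set
of row lengths and its set of column lengths, since these locate its corners.
We may therefore use the list of all diagrams with both sets in $\Delta$. It
has at most $4^{|\Delta|}=(2n)^{O(1/\varepsilon)}$ members.

(iii) Only the profiles with $h_1\le n$ and $h_{\nu+1}=0$ are needed, and
there are at most $(n+1)^\nu$ of them. For each, write $\Psi(G)$ as a matrix
of linear forms in the coordinates of $G\in\mathcal G_h$. If it has fewer
rows than columns, $h$ is infeasible. Otherwise append columns of new
variables to make it square. The determinant is then a nonzero polynomial
exactly when $h$ is feasible. The reverse reduction is
Theorem~\ref{T.hard}(ii).
\hfill$\Box$

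\subsection{From detectability to convergent observers}

Detectability alone need not provide gains that stabilize (\ref{error}); see
\cite[Remark~2]{U14}. We finish by checking that, on strongly connected
graphs, the preceding results about $\rho$ apply to convergent observers, and
not only to those of the form~(\ref{filter}).

By a \emph{linear distributed observer} we mean the following. Node $i$ is a
finite-dimensional linear time-invariant system, driven by $y_i$ and by the
messages it receives. Its messages are fixed linear functions of its state
and $y_i$. Its estimate $\hat x_i$ is a fixed linear function of its state
and inputs. We require $\hat x_i-x\to0$ for all $i$ and all initial states.

The \emph{hidden subspace} of such an observer is the set of $x(0)$ for which
some initial node states make all messages vanish identically. A listener who
records all messages, but does not know the initial node states, determines
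$x(0)$ exactly modulo this subspace. For the filters (\ref{filter}) with
messages $H\hat x_i$, the hidden subspace contains $\mathcal O_H$, as one
sees by taking $\hat x_i(0)=x(0)$.

\begin{lemma}\label{L.conv}
\begin{enumerate}[(i)]
\item The hidden subspace of every linear distributed observer has
codimension at least $\rho$.
\item If $\mathbf G$ is strongly connected, there are $H,L_i,K_i$ such that
$\rank O_H=\rho$ and (\ref{error}) is asymptotically stable.
\end{enumerate}
\end{lemma}

\emph{Proof: }
(i) The hidden subspace $\mathcal Z$ is $A$-invariant, by time invariance. We
show that it is admissible, using the cut-and-paste argument familiar from
communication complexity.

Let the vectors $x_i\in\mathcal C_i$ have all differences in $\mathcal Z$.
For each $i$, choose a run with initial plant state $x_1-x_i$ and zero
messages, and call it run $i$. Now start the plant at $x_1$, and start each
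node $i$ as in run $i$. Since $C_ie^{At}x_i=0$, node $i$ receives the same
measurements as in run $i$. The node trajectories taken from the respective
runs, with zero messages, therefore solve the network equations. So
$\hat x_i$ approaches both $e^{At}x_1$ and $e^{At}(x_1-x_i)$, and
$e^{At}x_i\to0$. As $x_i$ lies in the unstable subspace, $x_i=0$.

(ii) We adapt the high-gain argument of~\cite{KSC,HTWS}. Let $\Ker H$ attain
the minimum in~(\ref{rho}). Then $H$ is injective on $\mathcal C_i$, so
$\mathcal C_i$ has a basis matrix $T_i$ such that $HT_i$ has orthonormal
columns. Put $K_i=\gamma T_i(HT_i)'$, or $K_i=0$ if $\mathcal C_i=\{0\}$. The
pair induced by $(C_i,A)$ on $\mathbf R^n/\mathcal C_i$ is detectable. Choose
$L_i$ so that $A-L_iC_i$ is Hurwitz on this quotient.

The subspace $\prod_i\mathcal C_i$ is invariant for (\ref{error}). The
dynamics on its quotient are block diagonal and asymptotically stable. It
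remains to consider errors $e_i=T_i\eta_i$. Strong connectivity gives a
positive vector $\theta$ with $\theta'\mathcal L=0$. Using this identity, we
obtain
\[
\frac{d}{dt}\sum_i\theta_i\|\eta_i\|^2\le\kappa\|\eta\|^2
-\gamma\sum_i\sum_{j\in\mathbf V_i}\theta_i\|H(e_i-e_j)\|^2,
\]
where $\kappa$ does not depend on $\gamma$. By connectivity and
admissibility, the double sum is a positive definite form in $\eta$.
Stability follows for large $\gamma$.
\hfill$\Box$

\section{Examples}\label{S.ex}

\emph{The gap in (\ref{old}).}
In Section~\ref{S.motiv}, every partition into two sets gives the value $2$
in (\ref{beta1}). The partition into three sets gives the exact value
$6/2=3$.

The gap can be much larger. Let $A$ be a single nilpotent Jordan block, and
take $N=2$, $C_1=I$ and $C_2=A$. Then (\ref{old}) gives $1$. However,
$\mathcal N_l=\mathcal E_2$ is a line for every $l\le n$, so $\rho=\beta=n$.
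The same gap occurs for $A=\diag[1,\ldots,n]$, $N=n\ge2$ and
$\Ker C_i=\spn\{d_i\}$.

\emph{The examples of~\cite{U13}.}
In the two-robot SLAM example of~\cite{U13}, $A=0$ and
$\mathcal C_1,\mathcal C_2$ are independent planes. The bound (\ref{old}) is
$2$, whereas $\rho=4$. In particular, the rank-two matrix $H_1+H_2$ suggested
there does not give a detectable network; compare Remark~\ref{R.thm2}.

In the six-node example of~\cite{U13}, all six eigenvalues are simple and
unstable, and
\begin{gather*}
\mathcal C_1=\spn\{d_3,d_4,d_5,d_6\},\quad
\mathcal C_2=\spn\{d_4,d_5,d_6\},\\
\mathcal C_3=\spn\{d_5,d_6\},\quad
\mathcal C_4=\mathcal C_5=\mathcal C_6=\spn\{d_2,d_3\}.
\end{gather*}
Five eigenvalues are missed by some node and have $\beta_1=1$. The sixth has
$\beta_1=0$. So $\rho=5$, while (\ref{old}) gives $4$ and the successful
choices of $H$ in~\cite{U13} have $\rank O_H=6$. By Corollary~\ref{C.rows},
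one row suffices for detectability.

\emph{A plant with $\beta<\rho$.}
Apply Theorem~\ref{T.hard}(ii) to the $3\times3$ skew-symmetric matrix
defined by $M(z)a=z\times a$. This is the standard example separating
commutative from noncommutative rank~\cite{FR}. Here $\mathcal K$ consists of
the triples $(k_1,k_2,k_3)$ that are the columns of a symmetric matrix. Thus
$N=5$, $n=12$, $\dim\mathcal N_1=9$ and $\dim\mathcal N_2=3$. Since
$\det M\equiv0$, we have $\rho\ge11$.

Now take two independent copies of this plant, with matrices $A\otimes I_2$
and $C_i\otimes I_2$. This is the plant of Lemma~\ref{L.encode} with all data
tensored by $\mathbf R^2$. Put
\[
B=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad
\mathcal Y=\{(a,Ba,B'a):a\in\mathbf R^2\}.
\]
The subspace $\mathcal Y$ meets $\mathcal D\otimes\mathbf R^2$ only in $0$.
For $k_i=(a_i,Ba_i,B'a_i)$, the symmetry conditions read $a_2=Ba_1$,
$a_3=B'a_1$ and $Ba_3=B'a_2$. As $BB'-B'B$ is invertible, they force $k=0$.
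Hence $\mathcal Y$ is free, and the doubled plant has $\rho\le24-4=20$. This
is less than twice the value for one copy.

Consequently, no lower bound that doubles when the plant is doubled can be
exact here. Nor is $\beta$ exact. A map with kernel $\mathcal Y$ has ranks
$16$ and $4$ on the two levels of the doubled plant, and each
$\dim\mathcal W_l(P)$ doubles. By (\ref{level}), the original plant has
$\beta\le8+2<\rho$.

\section{Conclusions}\label{S.concl}

For jointly detectable plants and graphs with a spanning tree, the rank
condition of~\cite{U13} can be replaced by a partition bound. This bound is
exact for diagonalizable plants and in the other cases of
Theorem~\ref{T.exact}. Jordan blocks of different sizes change the problem.
With blocks of sizes one and two it is as hard as Edmonds' problem, and with
unrestricted sizes it is NP-hard. For rational data and eigenvalues, it still
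admits a randomized polynomial-time approximation scheme. Both hardness
constructions use a growing number of nodes, and we leave open the complexity
for a fixed $N\ge3$.

\begin{thebibliography}{99}

\bibitem{U13}
V.~Ugrinovskii, ``Conditions for detectability in distributed consensus-based
observer networks,'' \emph{IEEE Trans. Autom. Control}, vol.~58,
pp.~2659--2664, 2013; arXiv:1303.6397.

\bibitem{U14}
V.~Ugrinovskii, ``Detectability of distributed consensus-based observer
networks: An elementary analysis and extensions,'' arXiv:1409.2119, 2014.

\bibitem{PM}
S.~Park and N.~C. Martins, ``Design of distributed LTI observers for state
omniscience,'' \emph{IEEE Trans. Autom. Control}, vol.~62, 2017.

\bibitem{WM}
L.~Wang and A.~S. Morse, ``A distributed observer for a time-invariant linear
system,'' \emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{MS}
A.~Mitra and S.~Sundaram, ``Distributed observers for LTI systems,''
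\emph{IEEE Trans. Autom. Control}, vol.~63, 2018.

\bibitem{KSC}
T.~Kim, H.~Shim, and D.~D. Cho, ``Distributed Luenberger observer design,''
in \emph{Proc. 55th IEEE CDC}, 2016.

\bibitem{HTWS}
W.~Han, H.~L. Trentelman, Z.~Wang, and Y.~Shen, ``A simple approach to
distributed observer design for linear systems,'' \emph{IEEE Trans. Autom.
Control}, vol.~64, 2019.

\bibitem{Edmonds}
J.~Edmonds, ``Systems of distinct representatives and linear algebra,''
\emph{J. Res. Nat. Bur. Standards}, vol.~71B, 1967.

\bibitem{Olshevsky}
A.~Olshevsky, ``Minimal controllability problems,'' \emph{IEEE Trans. Control
Netw. Syst.}, vol.~1, 2014.

\bibitem{CN}
I.~Csisz\'ar and P.~Narayan, ``Secrecy capacities for multiple terminals,''
\emph{IEEE Trans. Inf. Theory}, vol.~50, 2004.

\bibitem{CZ}
C.~Chan and L.~Zheng, ``Mutual dependence for secret key agreement,'' in
\emph{Proc. 44th Conf. Information Sciences and Systems}, 2010.

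\bibitem{MPEGR}
N.~Milosavljevic, S.~Pawar, S.~El~Rouayheb, M.~Gastpar, and K.~Ramchandran,
``Efficient algorithms for the data exchange problem,'' \emph{IEEE Trans.
Inf. Theory}, vol.~62, 2016.

\bibitem{Ding}
N.~Ding, C.~Chan, Q.~Zhou, R.~A. Kennedy, and P.~Sadeghi, ``Determining
optimal rates for communication for omniscience,'' \emph{IEEE Trans. Inf.
Theory}, vol.~64, 2018; arXiv:1611.08367.

\bibitem{VCKZ}
P.~K. Vippathalla, C.~Chan, N.~Kashyap, and Q.~Zhou, ``Wiretap secret key
agreement via secure omniscience,'' arXiv:2112.00394, 2021.

\bibitem{RB}
W.~Ren and R.~W. Beard, ``Consensus seeking in multiagent systems under
dynamically changing interaction topologies,'' \emph{IEEE Trans. Autom.
Control}, vol.~50, 2005.

\bibitem{Rado}
R.~Rado, ``A theorem on independence relations,'' \emph{Quart. J. Math.},
vol.~13, 1942.

\bibitem{Perfect}
H.~Perfect, ``A generalization of Rado's theorem on independent
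transversals,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~66, 1969.

\bibitem{IPZ}
R.~Impagliazzo, R.~Paturi, and F.~Zane, ``Which problems have strongly
exponential complexity?'' \emph{J. Comput. Syst. Sci.}, vol.~63, 2001.

\bibitem{Schwartz}
J.~T. Schwartz, ``Fast probabilistic algorithms for verification of
polynomial identities,'' \emph{J. ACM}, vol.~27, 1980.

\bibitem{FR}
M.~Fortin and C.~Reutenauer, ``Commutative/noncommutative rank of linear
matrices and subspaces of matrices of low rank,'' \emph{S\'em. Lothar.
Combin.}, vol.~52, 2004.

\end{thebibliography}

\end{document}
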